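# EXACT TAIL CONDITIONS FOR PRODUCTS OF RANDOM MATRICES DRIVEN BY LINEAR PROCESSES: APPLICATION TO THE LMS ALGORITHM

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We determine how heavy the tails of the innovations of an ARMA input can be if LMS is to have a stable $p$th moment for small step size. The innovations are i.i.d. with a density and finite variance, and the input has at least one pole. The answer is an explicit integral test on a single innovation, and this test is always sufficient. It is also necessary if the filter length is odd, if it exceeds the number of dominant poles, or if there are at most two dominant poles. Failure of the test then causes superexponential growth along a subsequence, for every step size. The borderline tails are log-normal, and the critical moment can be a discontinuous function of the poles. We also find the exact range of the drift function method for controllable state space models with positive noise density. Finally, we show that the customary exponential moment is exactly what is needed to cover all absolutely summable filters.

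Key words: adaptive algorithms; products of random matrices; moment stability; heavy tails

## 1. INTRODUCTION

Moment analyses of adaptive algorithms with dependent and unbounded data always restrict the tails of the data. Our aim is to find which restriction is really needed for the most common model. Let

$$y_n=X_n^tW+w_n,\qquad X_n=[x_n\cdots x_{n-N+1}]^t,\qquad x_n=\sum_{k\ge0}h_k\eta_{n-k}\tag{1}$$

where $W$ is unknown, $w_n$ is additive noise, $\{\eta_n\}$ is i.i.d. and $h_0=1$. With step size $\mu>0$, the estimation error of LMS obeys

$$\Delta_n=(\mathbf I-\mu X_nX_n^t)\Delta_{n-1}+\mu w_nX_n\tag{2}$$

and is therefore governed by the product

$$\mathbf U_n=(\mathbf I-\mu X_nX_n^t)\cdots(\mathbf I-\mu X_1X_1^t)\tag{3}$$

The results of Guo, Ljung and Wang [1,2] require an exponential moment of $\|X_n\|^2$. Moustakides [3] combined drift functions with operator perturbation theory and showed that $\mathbb E\{e^{\delta|\eta|}\}<\infty$ is enough for linear state space models. Related Markovian analyses appear in References 4–6. The more recent theorems of Durmus et al. [7] and Borkar et al. [8] use multiplicative drift conditions which, for LMS, again imply an exponential moment of $\|X_n\|^2$. References 7 and 8 also give counterexamples built on renewal and queueing chains. To our knowledge, no necessary and sufficient tail condition has been published for ARMA data.

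The mechanism that sets the limit is simple. An innovation of size $t$ remains in the data for about $\log t$ steps, and each of these steps multiplies the error by a power of $t$. The total gain is of order $e^{c(\log t)^2}$, which points to log-normal tails. An exact result must also account for interacting large innovations, for orthogonality between successive regressors, and for cancellations in (3).

Section 2 gives the exact test, under the restrictions stated in the Summary. It also finds the limits of the method and of the moment assumption of Reference 3. Section 3 evaluates the test in examples, and Section 4 applies it to (2).

## 2. ANALYSIS OF THE PRODUCTS

### 2.1. Assumptions and definitions

We use Euclidean and operator norms, and write $\|Z\|_p=(\mathbb E\|Z\|^p)^{1/p}$ for $p>0$. The letters $c,K$ denote positive constants that may change from line to line, and $\asymp$ means equality up to such constants.

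**ℬ1.** The $\eta_n$ are i.i.d. copies of a real variable $\eta$ that has a density and finite variance.

**ℬ2.** We have $\sum_kh_k\zeta^k=b(\zeta)/a(\zeta)$, where $a,b$ are coprime real polynomials, $b(0)=1$, and $a(\zeta)=\prod_i(1-z_i\zeta)$ is non-constant with $0<|z_i|<1$.

Let $\rho=\max|z_i|$, and let $d$ be the largest multiplicity of a pole $z_i$ of modulus $\rho$. The distinct poles with modulus $\rho$ and multiplicity $d$ are called *dominant*, and their number is denoted by $s$. The next assumption is used only for necessity.

**ℬ3.** $N$ is odd, or $N>s$, or $s\le2$.

Thus every length $N$ is allowed when one real pole or one complex pair dominates, which is the generic situation.

Under ℬ1, consecutive samples of $x_n$ have a joint density. Hence $\mathbf R=\mathbb E\{X_1X_1^t\}$ has smallest eigenvalue $\lambda>0$. We introduce the vectors of length $N+1$

$$Y_n=[x_n\cdots x_{n-N}]^t,\qquad H_k=[h_k\cdots h_{k-N}]^t$$

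with $h_k=0$ for $k<0$. Let $Q(Y)$ be the sum of the products of neighbouring entries of $Y$, so that $Q(Y_n)=X_n^tX_{n-1}$. Equivalently, $Q(Y)=\frac12Y^t\mathbf BY$, where $\mathbf B$ has ones next to the diagonal and zeros elsewhere. Define

$$g(Y)=1+2\|Y\|+|Q(Y)|,\qquad \Psi(t)=\prod_{k\ge0}g(tH_k)\tag{4}$$

Since $\|\mathbf B\|\le2$, we have

$$g(Y+Y')\le g(Y)g(Y'),\qquad g(Y)\le(1+\|Y\|)^2\tag{5}$$

### 2.2. The exact condition

**Theorem 1**

Assume ℬ1 and ℬ2, fix $p>0$, and consider the condition

$$\mathbb E\{\Psi(\varepsilon\eta)^p\}<\infty\quad\text{for some }\varepsilon>0\tag{6}$$

(a) If (6) holds, there are $K$ and $\mu_0\in(0,\lambda/K)$ such that, for $0<\mu\le\mu_0$ and all $n$,

$$K^{-1}e^{-(\lambda\mu+K\mu^2)n}\le\|\mathbf U_n\|_p\le Ke^{-(\lambda\mu-K\mu^2)n}\tag{7}$$

The upper bound also holds for $\|\mathbf U_nX_0\|_p$.

(b) If (6) fails and ℬ3 holds, then for every $\mu>0$

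$$\limsup_{n\to\infty}\|\mathbf U_n\|_p^{1/n}=\limsup_{n\to\infty}\|\mathbf U_nX_0\|_p^{1/n}=\infty\tag{8}$$

*Proof.* See Appendix A. □

*Comments.* Under ℬ1–ℬ3 there is no intermediate behaviour. Either the rate $\lambda\mu$ predicted by the Independence Assumption is correct up to $O(\mu^2)$, or no step size yields even an exponential growth bound.

### 2.3. The range of the drift function method

Section 3.1 of Reference 3 treats the stationary model

$$\xi_n=\mathbf C\xi_{n-1}+\mathbf D\eta_n\tag{9}$$

Write $\mathbb E_\xi$ for expectation given $\xi_0=\xi$. For matrix functions growing like $\|\xi\|^r$, Assumptions 𝒜1 and 𝒜2 of that paper ask for a function $V\ge1$ with $\mathbb EV(\xi_0)<\infty$, and a constant $\theta<1$, such that

$$\sup_{|f|\le V}|\mathbb E_\xi f(\xi_n)-\mathbb Ef(\xi_0)|\le K\theta^nV(\xi),\qquad \mathbb E_\xi\{(1+\|\xi_1\|)^rV(\xi_1)\}\le KV(\xi)\tag{10}$$

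**Theorem 2**

Let $\mathbf C$ have spectral radius less than one and let $(\mathbf C,\mathbf D)$ be controllable. Let $\eta_n$ be i.i.d. vectors with finite mean and an almost everywhere positive density. For $r>0$ the following are equivalent:

(i) $\mathbb E\prod_{k\ge0}(1+\varepsilon\|\mathbf C^k\mathbf D\eta\|)^r<\infty$ for some $\varepsilon>0$;

(ii) there is a function $V$ as in (10);

(iii) $\mathbb E\prod_{k=1}^n(1+\|\xi_k\|)^r\le K^n$ for some $K$ and all $n$.

If $\eta$ is scalar and $\mathbf C$ is not nilpotent, they are equivalent to $\sup_{n\ge1}\|\mathbf C^n\|\,\|\eta\|_{2rn}<\infty$.

*Proof.* See Appendix B. □

The exponential moment in Reference 3 can therefore be replaced by (i), and no choice of drift function does better.

### 2.4. General stable filters

If the filter need not be rational, the exponential moment cannot be relaxed. This is the case $\beta=1$ of the next result.

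**Theorem 3**

Assume ℬ1 and let $0<\beta\le1$.

(a) Suppose that $\mathbb E\{e^{\delta|\eta|^\beta}\}<\infty$ for some $\delta>0$ and that $\sum|h_k|^\beta<\infty$. Then for each $N$ and $p$ there are $c,K$ such that $\|\mathbf U_n\|_p\le Ke^{-c\mu n}$ for all small $\mu$ and all $n$.

(b) Suppose that $\mathbb E\{e^{\delta|\eta|^\beta}\}=\infty$ for all $\delta>0$. Then there is a positive non-increasing sequence $h_k$, with $\sum h_k^\beta<\infty$, such that $\limsup\|\mathbf U_n\|_p^{1/n}=\infty$ for all $N\ge1$, $p>0$ and $\mu>0$.

*Proof.* See Appendix B. □

## 3. EXAMPLES

We call $\eta$ *log-normal* if it is symmetric and $\log|\eta|$ is Gaussian with mean zero and variance $\sigma^2$. In this case $\|\eta\|_m=e^{m\sigma^2/2}$.

### 3.1. One dominant pole

**Corollary 1**

Under ℬ1 and ℬ2 with $s=1$, and for every $N$, condition (6) is equivalent to

$$\sup_{n\ge1}\;n^{d-1}\rho^n\|\eta\|_{4pn}<\infty\tag{11}$$

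*Proof.* Put $\tau_k=(k+1)^{d-1}\rho^k$. The dominant pole is real, so for large $k$ all terms of $Q(H_k)$ have the same sign. Hence $\|H_k\|\asymp\tau_k$ and $|Q(H_k)|\asymp\tau_k^2$ for large $k$. For a suitable $k_0$ and all $k\ge0$ we then have

$$g(tH_k)\le(1+K\tau_k|t|)^2,\qquad g(tH_{k+k_0})\ge(1+c\tau_k|t|)^2$$

Now apply Lemma 4 of Appendix B with $r=2p$. □

For log-normal innovations, (11) means $p\le p^*$ if $d=1$, and $p<p^*$ if $d>1$, where

$$p^*=\frac{\log(1/\rho)}{2\sigma^2}\tag{12}$$

Take for instance $x_n=0.9x_{n-1}+\eta_n$. A mean square stable step size exists if and only if $\sigma\le\frac12\sqrt{\log(10/9)}\approx0.162$. Yet the data have finite moments of all orders for every $\sigma$.

### 3.2. A complex pair of poles

Let $x_n$ be AR(2) with poles $\rho e^{\pm i\omega}$, where $0<\omega<\pi$. Then $h_k=\rho^k\sin((k+1)\omega)/\sin\omega$ and $\|H_k\|\asymp\rho^k$. For $k\ge N$ we have $Q(H_k)=\rho^{2k}q_k$, where

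$$q_k=\frac1{2\rho\sin^2\omega}\sum_{j=0}^{N-1}\rho^{-2j}\,[\cos\omega-\cos((2k-2j+1)\omega)]$$

Let $f$ be the asymptotic density of the set $\{k:q_k=0\}$.

**Corollary 2**

For this input and log-normal innovations, (7) holds when $p<p^*(\omega)$ and (8) holds when $p>p^*(\omega)$, where

$$p^*(\omega)=\frac{\log(1/\rho)}{(2-f)\sigma^2}\tag{13}$$

For every $N$ we have $f=0$ if $\omega/\pi$ is irrational, and $f=1$ if $\omega=\pi/2$. If $N=1$ and $\omega/\pi$ has reduced denominator $v$, then $f=2/v$.

*Proof.* If $\omega/\pi$ is rational, $q_k$ is periodic, and the stated values follow from the zeros of $h_k$. Otherwise $q_k$ is a constant plus a sinusoid, whose amplitude is non-zero because $\sum_{j<N}(\rho e^{i\omega})^{-2j}\ne0$. By equidistribution, the density of $\{k:|q_k|<\delta\}$ then tends to zero with $\delta$.

Let $t\to\infty$ and put $u_k=t\rho^k$. The factors of $\Psi(t)$ with $u_k<1$ have a bounded product. For $u_k\ge1$, the quantity $\log g(tH_k)$ lies between $\log u_k$ and $2\log u_k$, up to $O(1)$. It equals $\log u_k+O(1)$ if $q_k=0$, and $2\log u_k+O_\delta(1)$ if $|q_k|\ge\delta$. Summing over $k$ and then letting $\delta\to0$ gives

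$$\log\Psi(t)=(2-f+o(1))\frac{(\log t)^2}{2\log(1/\rho)}$$

Comparison with the Gaussian density of $\log|\eta|$ decides (6) for $p\ne p^*(\omega)$. Assumption ℬ3 holds since $s=2$. □

*Comments.* The critical moment doubles at $\omega=\pi/2$. For $N=1$ it is discontinuous at every rational multiple of $\pi$.

Now take $\omega=\pi/2$, $N\ge2$ and $e^{-4\sigma^2}<\rho<e^{-2\sigma^2}$. By (13), LMS is mean square stable for small $\mu$. However, Theorem 2 with $\xi_n=X_n$ shows that $\mathbb E\prod_{k=1}^n(1+\|X_k\|)^4$ has no exponential bound. The LMS hypotheses of Reference 3, namely 𝒜1 and its condition (38), imply such a bound by iteration. They therefore fail for every Markov representation of these data.

## 4. APPLICATION TO THE LMS ALGORITHM

Let $\Delta_0$ be deterministic, and let $\{w_n\}$ be i.i.d., non-degenerate and independent of $\{\eta_n\}$.

### 4.1. Moments of the estimation error

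**Theorem 4**

Assume ℬ1–ℬ3 and $\|w_1\|_p<\infty$. If (6) holds, then $\sup_n\|\Delta_n\|_p<\infty$ for $0<\mu\le\mu_0$. Otherwise $\limsup\|\Delta_n\|_p^{1/n}=\infty$ for every $\mu>0$ and every $\Delta_0$.

*Proof.* By (2), $\Delta_n$ is the sum of $\mathbf U_n\Delta_0$ and $n$ noise terms. The term containing $w_j$ has $p$th moment $\mu^p\,\mathbb E|w_1|^p\,\mathbb E\|\mathbf U_{n-j}X_0\|^p$. The first claim follows from Theorem 1(a), using Minkowski's inequality for $p\ge1$ and subadditivity for $p<1$.

For the second claim, replace $w_1$ by an independent copy $w_1'$ and subtract the two versions of $\Delta_n$. This gives

$$\mu^p\,\mathbb E|w_1-w_1'|^p\;\mathbb E\|\mathbf U_{n-1}X_0\|^p\le2^{p+1}\mathbb E\|\Delta_n\|^p$$

and (8) applies. □

### 4.2. Steady state

With i.i.d. Gaussian regressors the steady state error has heavy tails, but their index grows as the step size decreases [9,10]. With filtered log-normal data, reducing the step size eventually has no effect on the index.

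**Corollary 3**

Assume ℬ2 with $s=d=1$, log-normal innovations and Gaussian $w_n$. There is $\mu_0>0$ such that, for all $0<\mu\le\mu_0$, $\Delta_n$ converges in law to a limit $\Delta_\infty$, and $\mathbb E\|\Delta_\infty\|^p<\infty$ if and only if $p\le p^*$, with $p^*$ given by (12).

*Proof.* Apply Theorem 1(a) with $p=p^*$. The noise series obtained by starting (2) at time $-\infty$ converges in $L^{p^*}$, and its sum has the limit law. Resampling one noise variable as above gives $\|\Delta_\infty\|_p\ge c\|\mathbf U_jX_0\|_p$ for all $j$. For $p>p^*$ the right-hand side is unbounded. □

*Comments.* The divergence comes from very rare events. In this example $\mathbf U_n\to0$ almost surely, by (7) and the Borel–Cantelli lemma. The gap between these two kinds of convergence for LMS is discussed in Reference 11.

## 5. CONCLUSION

Under ℬ1–ℬ3, moment stability of LMS for small step size is decided by the one-dimensional integral (6). The exponential moment of Reference 3 can be weakened to a log-normal condition for ARMA inputs, but it cannot be weakened for the class of all stable filters. We have not settled necessity when $N$ is even and at least $\max(N,3)$ poles are dominant, and we give no explicit value for $\mu_0$.

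## APPENDIX A

The proof of Theorem 1 uses three lemmas.

**Lemma 1**

Assume ℬ2.

(a) For every $M$ there are $\varepsilon\in(0,1)$ and $K$ such that $\Psi(\varepsilon t)\le K(1+|t|)^{-M}\Psi(t)$ for all $t$.

(b) Under ℬ3, $\|\mathbf BH_k\|\ge c\|H_k\|$ for all large $k$.

*Proof.* Let $z_1,\dots,z_s$ be the dominant poles. Partial fractions give

$$h_k=(k+1)^{d-1}\Big(\sum_{i\le s}\gamma_iz_i^k+o(\rho^k)\Big),\qquad\gamma_i\ne0\tag{14}$$

Vandermonde matrices are invertible, so among any $s$ consecutive large indices there is one with $|h_k|\ge c\tau_k$, where $\tau_k=(k+1)^{d-1}\rho^k$.

(a) For large $t$, at least $c\log t$ indices satisfy $\|H_k\|\ge t^{-1/2}$. If also $t\ge\varepsilon^{-2}$, then for each of them $g(\varepsilon tH_k)\le1+\varepsilon g(tH_k)\le2\varepsilon g(tH_k)$. The other factors do not increase when $t$ is replaced by $\varepsilon t$. Thus $\Psi(\varepsilon t)\le(2\varepsilon)^{c\log t}\Psi(t)$, and it suffices to take $\varepsilon$ small.

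(b) For odd $N$ the matrix $\mathbf B$ is invertible. For even $N$ its kernel is spanned by the vector with entries $\cos(j\pi/2)$, $0\le j\le N$, and ℬ3 gives $N>s$ or $N=s=2$.

Write $a_0(\zeta)=\prod_{i\le s}(1-z_i\zeta)=\sum_l\alpha_l\zeta^l$, which is a real polynomial. By (14), $H_k/\tau_k$ is bounded away from zero and infinity for large $k$, and it approaches the subspace

$$\Big\{Y:\ \sum_l\alpha_lY^{(j+l)}=0\ \text{ for }0\le j\le N-s\Big\}$$

It is enough to show that the kernel vector is not in this subspace. If it were and $N>s$, the equations for $j=0,1$ would give $a_0(\sqrt{-1})=0$. If $N=s=2$, we would get $z_1z_2=1$. Both contradict $\rho<1$. □

**Lemma 2**

Assume ℬ1 and fix $A,p>0$. There is $K$ such that every vector or matrix polynomial $F$ in $n\ge1$ variables, of total degree at most $2n$, satisfies

$$\sup_{[-A,A]^n}\|F\|\le K^n\|F(\eta_1,\dots,\eta_n)\|_p$$

*Proof.* By applying a linear functional we may take $F$ scalar. Choose a bounded set $E$ of positive measure on which the density of $\eta$ is bounded below, and enlarge $I=[-A,A]$ to contain it. Let $\pi$ be the uniform law on $E$, with orthonormal polynomials $P_j$.

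Remez's inequality [12] gives $\sup_I|P|\le(4|I|/|E'|)^j\sup_{E'}|P|$ for any polynomial $P$ of degree $j$ and any measurable $E'\subset I$. Since $|P_j|\le\sqrt2$ on at least half of $E$, we obtain $\sup_I|P_j|\le K^{j+1}$.

Expand $F$ in products of the $P_j$. There are at most $\binom{3n}n\le8^n$ terms. Each product is bounded by $K^{3n}$, so each coefficient is bounded by $K^{3n}\int|F|\,d\pi^n$. With a new $K$, this gives $\sup|F|\le K^n\int|F|\,d\pi^n$.

Pass to exponent $p$ by Jensen's inequality if $p\ge1$, and by $\int|F|\le(\sup|F|)^{1-p}\int|F|^p$ if $p<1$. Finally, the law of $\eta$ dominates $c\pi$. □

**Lemma 3**

Let $n\ge l+2$ and suppose that

$$\mu|Q(Y_k)|\ge2(1+\sqrt\mu\|Y_k\|),\qquad l<k\le n\tag{15}$$

Then $\mathbf\Gamma=(\mathbf I-\mu X_{n-1}X_{n-1}^t)\cdots(\mathbf I-\mu X_{l+1}X_{l+1}^t)$ satisfies

$$|X_n^t\mathbf\Gamma X_l|\ge\frac2\mu\prod_{k=l+1}^n\frac{\mu|Q(Y_k)|}2\tag{16}$$

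*Proof.* Put $\Delta_l=X_l$, $e_k=\sqrt\mu X_k^t\Delta_{k-1}$ and $\Delta_k=\Delta_{k-1}-\sqrt\mu X_ke_k$. By (15), $|e_{l+1}|=\sqrt\mu|Q(Y_{l+1})|\ge\|\Delta_l\|$.

Suppose that $|e_k|\ge\|\Delta_{k-1}\|$. Since $e_{k+1}=\sqrt\mu X_{k+1}^t\Delta_{k-1}-\mu Q(Y_{k+1})e_k$, condition (15) gives

$$|e_{k+1}|\ge\tfrac12\mu|Q(Y_{k+1})||e_k|\ge(1+\sqrt\mu\|Y_{k+1}\|)|e_k|\ge\|\Delta_k\|$$

Induction proves (16). □

*Proof of Theorem 1(a).* We use the classical correction of a Lyapunov function by a Poisson equation [13]. To it we add a second function that controls large excursions.

*Step 1: excursions.* Realize the filter in the form (9), with a delay line appended. Then $Y_n=\mathbf L\xi_n$ and $\mathbf L\mathbf C^k\mathbf D=H_k$ for some matrix $\mathbf L$. The first $N$ entries of $\mathbf L\xi$, denoted by $X(\xi)$, are the last $N$ entries of $\mathbf L\xi'$, where $\xi'=\mathbf C\xi+\mathbf D\eta$. Choose coordinates in which $\theta=\|\mathbf C\|<1$. Write

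$$X=X(\xi),\qquad\Delta'=(\mathbf I-\mu XX^t)\Delta,\qquad\mathscr Ef(\xi,\Delta)=\mathbb Ef(\xi',\Delta')$$

Put $m=2p+6$. By (6), Lemma 1(a) and dominated convergence, we can fix $\varepsilon\le1$ such that

$$\mathbb E\{\Psi(\varepsilon\eta)^p(1+|\eta|)^{m+2p}\}<\infty,\qquad\theta^m\,\mathbb E\Psi(\varepsilon\eta)^p<\nu<1$$

for some $\nu$. Define

$$V(\xi)=\prod_{k\ge1}g(\varepsilon\mathbf L\mathbf C^k\xi),\qquad V_l(\xi)=V(\xi)^p(1+\|\xi\|)^l$$

By (5), $g(\varepsilon\mathbf L\xi')V(\xi')\le V(\xi)\Psi(\varepsilon\eta)$. For $m\le l\le m+2p$ it follows that

$$\mathbb E\{g(\varepsilon\mathbf L\xi')^pV_l(\xi')\}\le V_l(\xi)\,\mathbb E\Big\{\Psi(\varepsilon\eta)^p\Big(\frac{1+\theta\|\xi\|+\|\mathbf D\eta\|}{1+\|\xi\|}\Big)^l\Big\}\le\nu V_l(\xi)+K\mathbb 1_{\{\|\xi\|\le K\}}\tag{17}$$

The last step uses dominated convergence as $\|\xi\|\to\infty$. Iterating (17) from $\xi=0$ and applying Fatou's lemma shows that $V_l$ has finite steady state expectation.

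Next let $|\Delta|_\xi=\|\Delta\|+\varepsilon|X^t\Delta|$. For $\mu\le\varepsilon^2$ and $Y'=\mathbf L\xi'$ we have

$$\|\Delta'\|\le\|\Delta\|+\varepsilon^2\|Y'\||X^t\Delta|,\qquad|X(\xi')^t\Delta'|\le\|Y'\|\|\Delta\|+\varepsilon^2|Q(Y')||X^t\Delta|$$

Hence $|\Delta'|_{\xi'}\le g(\varepsilon Y')|\Delta|_\xi$. By (17), the function $S(\xi,\Delta)=|\Delta|_\xi^pV_m(\xi)$ satisfies

$$\mathscr ES\le\nu S+K_1\|\Delta\|^p,\qquad(1+\|\xi\|)^m\|\Delta\|^p\le S\le KV_{m+p}(\xi)\|\Delta\|^p\tag{18}$$

with constants independent of $\mu$.

*Step 2: averaging.* Let $\mathbf P(\xi)=\sum_{k\ge0}(\mathbb E_\xi\{X(\xi_k)X(\xi_k)^t\}-\mathbf R)$. Coupling with a stationary copy bounds the $k$th term by $K\theta^k(1+\|\xi\|)^2$. Thus

$$\|\mathbf P(\xi)\|\le K(1+\|\xi\|)^2,\qquad\mathbb E\mathbf P(\xi')=\mathbf P(\xi)-XX^t+\mathbf R$$

Let $\phi(\Delta)$ be smooth away from the origin and positively homogeneous of degree $p$. Put $\phi_\mu=\phi-\mu\nabla\phi^t\mathbf P(\xi)\Delta$, with value zero at $\Delta=0$. Then

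$$\mathscr E\phi_\mu=\phi(\Delta')-\mu\nabla\phi(\Delta')^t(\mathbf P(\xi)-XX^t+\mathbf R)\Delta'=\phi_\mu-\mu\nabla\phi^t\mathbf R\Delta+O(\mu^2S)$$

For $\mu\|X\|^2\le\frac12$, the last equality is Taylor's formula. Otherwise each term is $O((1+\|\xi\|)^{2p+2}\|\Delta\|^p)$ and $1\le4\mu^2\|X\|^4$, which gives the same error bound.

Put $\mathbf R'=\mathbf R-\lambda\mathbf I$. Euler's identity $\nabla\phi^t\Delta=p\phi$ and the inequality $u\le(1+u^2)/2$ now give, for some $K_2$,

$$|\mathscr E\phi_\mu-(1-p\lambda\mu)\phi_\mu+\mu\nabla\phi^t\mathbf R'\Delta|\le K_2\mu^2S\tag{19}$$

$$|\phi_\mu-\phi|\le\min\{K_2\mu S,\ \tfrac12\|\Delta\|^p+K_2\mu^2S\}\tag{20}$$

Set $A=2K_2/(1-\nu)$, so that $K_2+A\nu=A(1+\nu)/2$.

*Step 3: upper bound.* Take $\phi=\|\Delta\|^p$, for which $\nabla\phi^t\mathbf R'\Delta\ge0$, and let $G=\phi_\mu+A\mu^2S$. By (20), $G\ge\frac12\|\Delta\|^p$. For small $\mu$, (18) and (19) give

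$$\mathscr EG\le(1-p\lambda\mu)G+AK_1\mu^2\|\Delta\|^p\le(1-p\lambda\mu+2AK_1\mu^2)G$$

Iterate this along the Markov chain $(\xi_{n+1},\mathbf U_n\Delta_0)$. Take for $\Delta_0$ a basis vector, or the vector $X_0$, which is a linear function of $\xi_1$. In both cases $\mathbb EG(\xi_1,\Delta_0)\le K\mathbb EV_{m+2p}(\xi_1)<\infty$. Both upper bounds follow.

*Step 4: lower bound.* Condition (6) persists when $p$ decreases, and $\|\cdot\|_p$ increases with $p$. We may therefore assume $p\le2$.

Let $\mathbf\Pi$ be the orthogonal projection onto the range of $\mathbf R'$, and take $\phi=\|\Delta\|^p-2\|\Delta\|^{p-2}\|\mathbf\Pi\Delta\|^2$. Then $|\phi|\le\|\Delta\|^p$ and

$$-\nabla\phi^t\mathbf R'\Delta=\Big(2+(2-p)\frac{\phi}{\|\Delta\|^p}\Big)\|\Delta\|^{p-2}\Delta^t\mathbf R'\Delta\ge c(\|\Delta\|^p-\phi)$$

This time let $G=\phi_\mu-A\mu^2S$, so that $G\le\frac32\|\Delta\|^p$ by (20). When $AK_1\mu\le c$ we have

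$$c\mu(\|\Delta\|^p-\phi)-AK_1\mu^2\|\Delta\|^p\ge-AK_1\mu^2\phi\ge-AK_1\mu^2\phi_\mu-AK_1K_2\mu^3S$$

Together with (18) and (19), this gives $\mathscr EG\ge(1-p\lambda\mu-AK_1\mu^2)G$ for small $\mu$. If $\Delta_0$ is a unit vector in the kernel of $\mathbf R'$, then $\mathbb EG(\xi_1,\Delta_0)\ge\frac12$ for small $\mu$. Iteration completes the proof. □

*Proof of Theorem 1(b).* Fix $\mu>0$. We condition on one innovation $\eta_0=t$ and construct bounded values of the later innovations for which (15) holds. Lemma 2 then converts this single trajectory into a lower bound on the moment.

*Step 1: construction.* Fix $l\ge N$ such that Lemma 1(b) applies to all $k>l$. Write

$$Y_k=tH_k+Y_k^-+\sum_{j=1}^kH_{k-j}\eta_j$$

where $Y_k^-$ depends only on $\{\eta_j:j<0\}$. Since $\sum_{k\ge1}\mathbb E\|Y_k^-\|<\infty$, there is $K_0$ such that $\sup_{k\ge1}\|Y_k^-\|\le K_0$ with probability at least $\frac12$. Fix a past with this property, a value $t$, and $n\ge l+2$.

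Let $v_1,v_2,\dots$ be independent and uniform on $[-1,1]$, and put $v_j=0$ for $j\le0$. For a constant $A\ge\max(2,K_0)$ to be chosen below, substitute

$$\eta_j=A(a*v)_j,\qquad1\le j\le n$$

Here $*$ denotes convolution with the coefficients of the polynomial. These values are bounded by $KA$. Since $h*a=b$, we obtain

$$Y_k=tH_k+AZ_k,\qquad Z_k=[(b*v)_k\cdots(b*v)_{k-N}]^t+Y_k^-/A$$

The vector $Z_k$ lies in a ball whose radius does not depend on $A$. It depends on at most $N+1+\deg b$ consecutive $v_j$. For $k>l$ its density is at most one, because given the earlier variables it is a unit triangular affine function of $v_{k-N},\dots,v_k$.

We have

$$Q(Y_k)=t^2Q(H_k)+tA(\mathbf BH_k)^tZ_k+A^2Q(Z_k)$$

By Lemma 1(b), this polynomial in $Z_k$ has coefficient norm at least $cm_k$, where

$$m_k=A^2+A|t|\|H_k\|+t^2|Q(H_k)|\ge g(tH_k)$$

Consider polynomials $P$ of degree at most two with coefficient norm one. Within a fixed ball, the volume of $\{|P|<\gamma\}$ tends to zero with $\gamma$, uniformly in $P$ by compactness. Consequently, for every $\delta>0$ there is $\gamma>0$, independent of $A,t,k$ and the fixed past, such that

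$$\mathbb P\{|Q(Y_k)|<\gamma m_k\}\le\delta$$

We now use the Lovász local lemma [14]. It states that finitely many events can be avoided simultaneously if each has probability at most $\delta$, each is mutually independent of all but $J$ of the others, and $e\delta(J+1)\le1$. Here $J=2(N+\deg b)$. Hence, for a fixed $\gamma$, there are values of the $v_j$ with

$$|Q(Y_k)|\ge\gamma m_k,\qquad l<k\le n$$

On the other hand, $1\le m_k/A^2$ and $\|Y_k\|\le Km_k/A$. We can therefore choose $A$, independently of $t$, $n$ and the past, so that (15) holds.

*Step 2: passage to moments.* At the constructed point, $\|X_l\|$ and $\|X_n\|$ are at most $K(1+|t|)$. Let $F$ denote either $\mathbf\Gamma$ or $\mathbf\Gamma X_l$. Lemma 3 gives, at this point,

$$\|F\|\ge c^n(1+|t|)^{-2}\prod_{k=l+1}^ng(tH_k)\tag{21}$$

As a function of $\eta_1,\dots,\eta_n$, $F$ is a polynomial of degree at most $2n$. By Lemma 2, the bound (21), with a smaller $c$, also holds for its $L^p$ norm under the true law of these variables.

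Let $n(t)=l+2+\lceil\kappa\log(1+|t|)\rceil$, where $\kappa$ is so large that $|t|\sum_{k>n(t)}\|H_k\|$ is bounded in $t$. By (5), the factors of $\Psi(t)$ with $k>n(t)$ have a bounded product. The factors with $k\le l$ are bounded by a polynomial in $1+|t|$, and $1+|t|\le e^{n(t)/\kappa}$.

For $n=n(t)$, the right-hand side of (21) is thus at least $c^n\Psi(t)$, with a new $c$. Integrating over the past and over $\eta_0$ yields

$$\mathbb E\|F\|^p\ge c^n\,\mathbb E\{\Psi(\eta)^p\,\mathbb 1_{\{n(\eta)=n\}}\}\tag{22}$$

By stationarity, $F$ has the law of $\mathbf U_{n-l-1}$ or of $\mathbf U_{n-l-1}X_0$. Suppose that either upper limit in (8) is finite. Then the expectation on the right of (22) is at most $\Lambda^n$ for some $\Lambda>1$ and all large $n$. It is finite for every $n$, since $n(\eta)=n$ bounds $\eta$.

Summing with weights $(2\Lambda)^{-n}$ gives $\mathbb E\{(1+|\eta|)^{-M}\Psi(\eta)^p\}<\infty$ for some $M$. Lemma 1(a) now implies (6), a contradiction. □

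## APPENDIX B

**Lemma 4**

Let $u_k\ge0$ be random variables with $u_{n+k}\le\kappa_ku_n$, where $\{\kappa_k\}$ is deterministic and summable. Then $\mathbb E\prod_{k\ge0}(1+\varepsilon u_k)^r<\infty$ for some $\varepsilon>0$ if and only if $\mathbb E\prod_{k<n}u_k^r\le K^n$ for some $K$ and all $n$.

If $u_k\asymp\tau_k|\eta|$ with $\tau_k=(k+1)^{d-1}\rho^k$ and $0<\rho<1$, both conditions are equivalent to $\sup_{n\ge1}\tau_n\|\eta\|_{2rn}<\infty$.

*Proof.* The infinite product is at least $\varepsilon^{rn}\prod_{k<n}u_k^r$, which proves one direction. For the other, let $n$ be the first index with $\varepsilon u_n\le1$. Then

$$\prod_{k\ge0}(1+\varepsilon u_k)\le e^{\sum\kappa_k}(2\varepsilon)^n\prod_{k<n}u_k$$

Raise this to the power $r$, bound the right-hand side by its sum over $n$, and take $\varepsilon$ small.

In the special case, the hypothesis holds because $\tau_{n+k}\le\tau_n\tau_k$. The geometric mean of $\tau_0,\dots,\tau_{n-1}$ is $\asymp n^{d-1}\rho^{n/2}$, so the second condition says that $n^{d-1}\rho^{n/2}\|\eta\|_{rn}$ is bounded. By monotonicity of moments, it suffices to check even $n$. □

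*Proof of Theorem 2.* (i)⇒(ii). Put $F(v)=\prod_{k\ge0}(1+\varepsilon\|\mathbf C^kv\|)^r$ and $V(\xi)=F(\mathbf C\xi)$. Since $F(v+v')\le F(v)F(v')$, we have

$$(1+\varepsilon\|\xi_1\|)^rV(\xi_1)=F(\xi_1)\le V(\xi_0)F(\mathbf D\eta_1)$$

This proves the second inequality in (10). Treating large and bounded $\xi_1$ separately, it also gives, for some $L$,

$$\mathbb E_\xi V(\xi_1)\le\tfrac12V(\xi)+L\le\tfrac34V(\xi)+L\mathbb 1_{\{V(\xi)\le4L\}}$$

The chain is Feller. By controllability, its $k$-step laws have almost everywhere positive densities for large $k$. It is thus irreducible and aperiodic, and compact sets are petite (Reference 15, Proposition 6.2.8).

On $\{V\le4L\}$ the vector $\mathbf C\xi$ is bounded, so the chain enters a fixed compact set in one step with probability at least $\frac12$. Hence $\{V\le4L\}$ is also petite. For an irreducible aperiodic chain, geometric drift towards a petite set implies $\mathbb EV(\xi_0)<\infty$ and the first inequality in (10) (Reference 15, Theorem 16.0.1).

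(ii)⇒(iii). Iterate the second inequality in (10), using $V\ge1$ and $\mathbb EV(\xi_0)<\infty$.

(iii)⇒(i). Write $\xi_k=\mathbf C^{k-1}\mathbf D\eta_1+\xi_k'$, where $\{\xi_k'\}$ is independent of $\eta_1$ and $\sup_k\mathbb E\|\xi_k'\|<\infty$. We have

$$1+\|\xi_k\|\ge\frac{\|\mathbf C^{k-1}\mathbf D\eta_1\|}{1+\|\xi_k'\|}$$

Jensen's inequality gives $\mathbb E\prod_{k=1}^n(1+\|\xi_k'\|)^{-r}\ge c^n$. Hence $\mathbb E\prod_{k<n}\|\mathbf C^k\mathbf D\eta\|^r\le K^n$, and Lemma 4 gives (i).

Finally, controllability implies $\|\mathbf C^k\mathbf D\|\asymp\|\mathbf C^k\|$. If $\mathbf C$ is not nilpotent, its Jordan form shows that $\|\mathbf C^k\|\asymp\tau_k$ for suitable $\rho$ and $d$. The scalar statement follows from Lemma 4. □

*Proof of Theorem 3(a).* For weights $\pi_i\ge0$ with sum one, and any function $\psi\ge0$,

$$\mathbb E\exp\Big\{\sum_{k=1}^n\sum_i\pi_i\psi(\eta_{k-i})\Big\}\le(\mathbb Ee^{\psi(\eta)})^n\tag{23}$$

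Indeed, the coefficients of the independent variables $\psi(\eta_j)$ lie in $[0,1]$ and add up to $n$, so Jensen's inequality applies to each factor.

The $k$th factor of (3) has norm at most $\max(1,\mu\|X_k\|^2)$. Let $M_n$ be the product of these bounds. With $\alpha=\sum\|H_i\|^\beta$ and $\pi_i=\|H_i\|^\beta/\alpha$, we have

$$\log\max(1,\mu\|X_k\|^2)\le\frac2\beta\big(\mu^{\beta/2}\|X_k\|^\beta-1\big)^+\le\frac2\beta\sum_i\pi_i\big(\alpha\mu^{\beta/2}|\eta_{k-i}|^\beta-1\big)^+$$

Apply (23) with $\psi(\eta)=(4p/\beta)(\alpha\mu^{\beta/2}|\eta|^\beta-1)^+$. For small $\mu$, the moment assumption gives $\mathbb Ee^{\psi(\eta)}\le1+K\exp(-c\mu^{-\beta/2})$. Hence $\mathbb EM_n^{2p}\le e^{o(\mu)n}$.

Now group the regressors into $n'=\lfloor n/N\rfloor$ consecutive $N\times N$ blocks. Each block $\mathbf X$ is almost surely invertible, because its determinant is a non-zero polynomial in variables that have a joint density. Choose $\kappa\in(0,1)$ so that its singular values lie in $[3\kappa,1/\kappa]$ with probability greater than $7/8$.

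Split $X_k=X_k'+X_k''$, where $X_k'$ contains the terms in $\eta_k,\dots,\eta_{k-L}$, and split the blocks accordingly. Call a block *good* if both of the following hold:

1. The singular values of $\mathbf X'$ lie in $[2\kappa,2/\kappa]$.
2. The sum of $\|X_k''\|^\beta$ over the block is at most $\kappa^\beta$.

In a good block the singular values of $\mathbf X$ lie in $[\kappa,3/\kappa]$. The corresponding part of (3) equals $\mathbf I-\mu\mathbf X\mathbf X^t+O(\mu^2)$, so its norm is at most $1-\kappa^2\mu/2$ for small $\mu$.

For large $L$, the first requirement has probability at least $7/8$, and these events have a finite range of dependence. Apply Hoeffding's inequality to independent subsequences. It shows that the requirement fails in more than $n'/4$ blocks with probability at most $Ke^{-cn}$.

For the second requirement, put $\alpha_L=\sum_{i>L}\|H_i\|^\beta$. Inequality (23) with $\psi=\delta|\eta|^\beta$ gives

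$$\mathbb P\Big\{\sum_{k=1}^n\|X_k''\|^\beta>\kappa^\beta n'/4\Big\}\le K^n\exp\{-\delta\kappa^\beta n'/(4\alpha_L)\}$$

This is also at most $Ke^{-cn}$ for large $L$, and the probability is zero if $\alpha_L=0$.

Thus at least half of the blocks are good, except on an event of probability at most $Ke^{-cn}$, with constants independent of $\mu$. If $G$ is the number of good blocks, then $\|\mathbf U_n\|\le M_n(1-\kappa^2\mu/2)^G$. The Cauchy–Schwarz inequality finishes the proof. □

*Proof of Theorem 3(b).* For every $\delta>0$ there are arbitrarily large $t$ with $\mathbb P\{|\eta|\ge t\}\ge e^{-\delta t^\beta}$. We can therefore choose $t_i$, for $i\ge1$, such that $n_i=\lceil2^{-i}t_i^\beta\rceil$ satisfies

$$n_i\ge\max(i+1,\log t_i),\qquad\mathbb P\{|\eta|\ge t_i\}\ge e^{-n_i}$$

Define $h_k=c_0\sum_i(i/t_i)\mathbb 1_{\{k\le n_i\}}$, with $c_0$ chosen so that $h_0=1$. This sequence is positive and non-increasing, and $\sum h_k^\beta\le K\sum_i2^{-i}i^\beta<\infty$.

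Let $n=n_i$. For a suitable constant $K_0$, the event

$$|\eta_0|\ge t_i,\qquad\max_{1\le j\le n}|\eta_j|\le K_0,\qquad\sum_{j\ge1}h_j|\eta_{-j}|\le K_0$$

has probability at least $e^{-n}2^{-n-1}$. On this event, $|x_k-h_k\eta_0|\le K$ for $0\le k\le n$. Moreover, $u=h_n|\eta_0|$ satisfies $u\ge c_0i$ and $|\eta_0|\le Kue^n$.

For large $i$, the samples $x_0,\dots,x_n$ therefore have a common sign and modulus at least $u/2$. Consequently,

$$Q(Y_k)\ge\frac u2\max_j|Y_k^{(j)}|\ge\frac{u^2}4,\qquad N<k\le n$$

For any fixed $N$ and $\mu$, condition (15) thus holds with $l=N$ once $i$ is large. Since $\|X_N\|$ and $\|X_n\|$ are at most $Kue^n$, Lemma 3 gives

$$\|\mathbf\Gamma\|\ge ce^{-2n}(\mu c_0^2i^2/8)^{n-N-1}$$

on this event. Hence $\|\mathbf U_{n_i-N-1}\|_p^{1/n_i}\to\infty$ for every $p>0$. □
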